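\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\expit}{\operatorname{expit}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\V}{\mathcal{V}}
\newcommand{\jt}{\mathrm{joint}}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\BV}{\mathrm{BV}}

\title{A Second-Moment Proof of Doubly Robust Inference\\ under Informative Treatment Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The DRIVE estimator of Liu, Ying, Xia and Hou uses the initial treatment as an instrument when later switching is informative. Their main theorem gives asymptotic normality and valid standard errors whenever one of two working models is correct. We prove this theorem by elementary means. After the baseline hazard is profiled out, the estimating function is a sample covariance within risk sets. It therefore differs from an average of independent terms by an integrated product of two centered means, which second moments suffice to control. The same calculation handles the variance estimator. The proof needs no martingales, empirical process theory or uniform laws of large numbers. It treats both robustness cases together and dispenses with the independence condition on the unmeasured confounder. We also prove the companion theorem for the cross-fitted estimator, with necessary corrections to its rate condition and variance formula.
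\end{abstract}

\section{Introduction}

Patients in routine care often change therapy for reasons that predict their outcome and are never recorded. Excluding these patients, or censoring them at the switch, can then bias a comparison of treatments. In trials, randomization provides an instrumental variable (IV) for the treatment received \citep{RT91}. Structural cumulative survival models turn this idea into smooth estimating equations, both for a point exposure \citep{MVTZ17} and for treatment switching \citep{YT23}. \citet{LYXH26} carried the approach to observational data with DRIVE, a doubly robust IV estimator related to the hazard difference estimators of \citet{DMTV19} and \citet{HBX23}.

The difficulty in its large-sample theory is the estimated baseline hazard. Under informative switching the residuals are not martingales, so the argument of \citet{LY94} does not apply. The usual substitute is empirical process theory \citep{LWYY00}. For doubly robust estimators with continuous-time nuisance functions, the general theorem of \citet{Ying23} requires a Donsker condition and linear expansions of the nuisance estimators in supremum and total variation norms. \citet{RX23} impose separate conditions for each correctly specified model. \citet{LYXH26} also separate the cases, and in one of them use an independence condition on a latent hazard component.

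Our proof starts from the identity
\[
\frac1n\sum_i (x_i-\bar x)(y_i-\bar y)=\frac1n\sum_i (x_i-\E x)(y_i-\E y)-(\bar x-\E x)(\bar y-\E y),
\]
applied within risk sets. The leading term is the doubly centered residual of \citet{LW89}. The last term is, apart from its random denominator, a degenerate statistic of the kind studied by \citet{Hoeffding48}. Such calculations have precedents. \citet{Ying23} bounds a cross term by Chebyshev's inequality, and \citet{Rod26} uses second moments for Greenwood's estimator. Closest to our argument, \citet[Lemma A.2]{Hait26} reduces a Cox-type score to a V-statistic, removing the denominator by root-$n$ bounds that are uniform in time. We replace those uniform bounds by a conditional variance at a single time point.

This paper makes three contributions.
\begin{enumerate}
\item One model-free lemma linearizes the profiled score and gives consistency of its estimated variance.
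\item Theorem 1 of \citet{LYXH26}, their main result, then follows from the ordinary central limit theorem and the contraction principle. The Jacobian of the profiled score is never computed, and no latent process is needed.
\item Their Theorem 2, in corrected form, follows from the same lemmas and one standard functional limit theorem.
\end{enumerate}

Section~\ref{sec:setting} gives the causal model, Section~\ref{sec:method} the estimators, and Section~\ref{sec:theory} the results. Complete proofs are in the Supplementary Materials below. We work from the main text of \citet{LYXH26} and have not seen their supplement. Where they defer a definition to it, we state the one we use.

\section{Setting and identification}\label{sec:setting}

\subsection{Notation for observed data}

Subjects are independent and identically distributed. Each has covariates $L\in\mathbb R^p$, initial treatment $Z\in\{0,1\}$, event time $T$ and censoring time $C$. The exposure $D(t)\in\{0,1\}$ is constant on each interval $[t_k,t_{k+1})$ of a grid $0=t_0<\dots<t_q=\tau$. Put
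\[
X=T\wedge C,\qquad Y(t)=\ind(X\ge t),\qquad A(t)=\int_0^tD(v)\,dv,\qquad w(t)=e^{\theta A(t)}Y(t).
\]
The measure $dN$ is a unit mass at $T$ if $T<C\wedge\tau$, and is zero otherwise. The data of subject $i$ are denoted by $O_i$.

Integrals without limits run over $[0,\tau)$. Both $\Pn x$ and $\bar x$ mean $n^{-1}\sum_ix_i$. For a signed measure $\nu$, we write $|\nu|$ for its variation measure and $\|\nu\|$ for the total mass of $|\nu|$. The constant $c$ may change from line to line.

\subsection{Potential outcomes and IV}

Let $T^{(k)}$ be the event time under the observed treatment through visit $t_k$ and control afterwards. Thus $T^{(-1)}$ is the event time under control throughout. Write $\Pr(T^{(-1)}>t\mid L)=e^{-\Lambda_0(t;L)}$, where $\Lambda_0$ is an integrated hazard, and let $\pi_0(L)=\Pr(Z=1\mid L)$.

With $\mathcal F_k=\sigma\{Z,L,D(t_0),\dots,D(t_k)\}$, the structural cumulative survival model states that for $0\le k<q$ and $t\ge t_k$,
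\begin{equation}\label{eq:scsm}
\Pr(T^{(k)}>t\mid\mathcal F_k,T\ge t_k)
=e^{-\theta_0D(t_k)(t\wedge t_{k+1}-t_k)}\Pr(T^{(k-1)}>t\mid\mathcal F_k,T\ge t_k).
\end{equation}

\begin{remark}
\citet{LYXH26} display \eqref{eq:scsm} for $k\ge1$. Their exclusion restriction gives $T^{(0)}=T^{(-1)}$, which is the case $k=0$ when $Z$ is an order that delivers no exposure before $t_1$. If the first interval instead counts as exposure, so that $D=Z$ there, the model must apply to that interval too. Otherwise the score would remove an effect that is assumed absent, and would be biased. Our proofs cover both conventions.
\end{remark}

\subsection{Assumptions and identification}

\begin{assumption}[Causal setting]\label{a:causal}
Model \eqref{eq:scsm} holds, together with the following.
\begin{enumerate}[label=(\roman*),nosep]
\item \textbf{Cumulative consistency}: $T^{(k)}\wedge t_{k+1}=T\wedge t_{k+1}$ for $0\le k<q$.
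\item \textbf{Censoring}: $C\indep(Z,D,T^{(0)},\dots,T^{(q-1)})\mid L$.
\item \textbf{Risk set}: $\E Y(\tau)\ge\varepsilon>0$.
\item \textbf{IV independence}: $Z\indep T^{(-1)}\mid L$.
\end{enumerate}
\end{assumption}

IV relevance enters later, as nonsingularity of a derivative. For a working cumulative hazard $\Lambda$, define the weighted residual
\begin{equation}\label{eq:Q}
dQ(t)=w(t)\{dN(t)-\theta D(t)\,dt-d\Lambda(t;L)\}.
\end{equation}
The DRIVE score is $\{Z-\pi(L)\}\int dQ$. Everything we need from the causal model is in the next lemma.

\begin{lemma}\label{l:id}
Let $g(t;L)=\Pr(C\ge t\mid L)\,e^{-\Lambda_0(t;L)}$. Under Assumption~\ref{a:causal}, at $\theta=\theta_0$,
\[
\E\{w(t)\mid Z,L\}=g(t;L),\qquad
\E\{dQ(t)\mid Z,L\}=g(t;L)\,d(\Lambda_0-\Lambda)(t;L).
\]
\end{lemma}

Neither expectation depends on $Z$, and the second vanishes when $\Lambda=\Lambda_0$. These two facts are the source of double robustness. The lemma corresponds to Remark 1 and Lemma 1 of \citet{LYXH26}. We prove it in Section~\ref{s:id} by the usual g-estimation device of removing one treatment interval at a time \citep[cf.][]{YT23}.

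\section{Estimation and inference methods}\label{sec:method}

\subsection{Joint estimation with semi-parametric models}\label{sec:joint}

Given a subject-level vector $W$ and a residual $Q$, define sample and population quantities in parallel, with $s(t)=\E w(t)$ and $0/0=0$:
\begin{equation}\label{eq:defs}
\begin{aligned}
\hat m&=\overline{wW}/\bar w, & d\hat H&=d\bar Q/\bar w, & d\hat M_i&=dQ_i-w_i\,d\hat H, & \hat\phi_i&=\int(W_i-\hat m)\,d\hat M_i,\\
m&=\E(wW)/s, & dH&=\E(dQ)/s, & dM_i&=dQ_i-w_i\,dH, & \phi_i&=\int(W_i-m)\,dM_i.
\end{aligned}
\end{equation}
Here $\hat H$ is the Breslow estimator. Since $\sum_i\hat M_i=0$, we have $\Pn\int W\,d\hat M=\Pn\hat\phi$.

The joint estimator uses
\[
\eta=(\theta,\alpha,\gamma),\qquad \Lambda(t;L)=t\,\alpha^\top L,\qquad
W=\bigl(Z-\expit(\gamma^\top L),\,L^\top\bigr)^\top .
\]
It fits $\gamma$ by logistic regression and solves $\Pn\int W\,d\hat M=0$ for $(\theta,\alpha)$. We take the time integrals to be exact; \citet{LYXH26} approximate one of them for computation.

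Let $\ell_i=L_i\{Z_i-\expit(\gamma^\top L_i)\}$, and stack $\hat\psi_i=(\hat\phi_i,\ell_i)$ and $\psi_i=(\phi_i,\ell_i)$ as column vectors. Put
\[
F_n(\eta)=\Pn\hat\psi(\eta),\qquad F(\eta)=\E\psi(\eta).
\]
Then $\hat\eta$ is a zero of $F_n$, and $\hat\theta_\jt$ is its first coordinate. For the variance, \citet{LYXH26} use the standard estimating-equation method and defer the closed form to their supplement. We take it to be the sandwich estimator
\[
\hat\V_\jt=\bigl[\hat J^{-1}\,\Pn\{\hat\psi(\hat\eta)\hat\psi(\hat\eta)^\top\}\,\hat J^{-\top}\bigr]_{11},
\qquad \hat J=\partial F_n(\hat\eta).
\]

\subsection{ML estimation with a pooled correction}

Split the sample into a fixed number of folds. For fold $j$, use the other folds to train a propensity score $\hat\pi^{(j)}\in[0,1]$ and a nondecreasing cumulative hazard $\hat\Lambda^{(j)}$. The latter estimates $\Lambda^\dagger(t;L)$, the cumulative hazard among controls who never switch. For $i$ in fold $j$, put $\hat\pi_i=\hat\pi^{(j)}(L_i)$ and $\hat\Lambda_i=\hat\Lambda^{(j)}(\cdot\,;L_i)$.

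Let $\tilde H$ and $\tilde M_i$ be $\hat H$ and $\hat M_i$ computed with $\hat\Lambda_i$ in \eqref{eq:Q} for every $i$. Thus $\tilde H$ is the baseline correction, pooled over all folds. The estimator $\hat\theta_\ML$ is a zero of
\[
U_n(\theta)=\Pn\hat\Psi(\theta),\qquad \hat\Psi_i=(Z_i-\hat\pi_i)\int d\tilde M_i .
\]
Its variance estimator, evaluated at $\hat\theta_\ML$, is
\begin{equation}\label{eq:VML}
\hat\V_\ML=\Pn\hat\Psi^2/\hat J_\ML^2,\qquad
\hat J_\ML=\Pn\Bigl\{(Z-\hat\pi)\int(A\,d\tilde M-wD\,dt)\Bigr\}.
\end{equation}
The formula printed by \citet{LYXH26} has $n\sum_i$ in place of $n^{-1}\sum_i$ in the numerator, and gives the two terms of $\hat J_\ML$ the same sign. We treat both as misprints.

\section{Theoretical Results}\label{sec:theory}

Both theorems rest on the following lemma. It assumes no causal or hazard model, so it holds at every parameter value.

\begin{lemma}[Risk-set covariance]\label{l:cov}
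Fix $\theta$ and suppose $\E Y(\tau)\ge\varepsilon$. Let $(W_i,Q_i)$ be a fixed function of $O_i$, with $W$ bounded and $\E\|Q\|^2<\infty$. Then
\[
\Pn(\hat\phi-\phi)=O_p(n^{-1}),\qquad \Pn|\hat\phi-\phi|^2=O_p(n^{-1}).
\]
\end{lemma}

\subsection{Semi-parametric Estimator}

Let $\eta^*=(\theta_0,\alpha^*,\gamma^*)$ collect the limiting parameters. Here $\gamma^*$ solves $\E\ell=0$, and $\alpha^*$ solves the last $p$ coordinates of $\E\phi=0$ at $\theta=\theta_0$. As in \citet{LYXH26}, each is the true value when its model is correct.

\begin{assumption}[Regularity for the joint estimator]\label{a:joint}\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item \textbf{Covariates}: $L$ is bounded.
\item \textbf{Invertibility}: the asymptotic Jacobian $J_0=\partial_{(\theta,\alpha)}\E\phi(\eta^*)$ is invertible.
\item \textbf{One correct model}: either (a) $\pi_0(L)=\expit(\gamma_0^\top L)$, or (b) $\Lambda_0(t;L)=t\,\alpha_0^\top L+H_0(t)$.
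\end{enumerate}
\end{assumption}

\citet{LYXH26} ask for a definite Jacobian. In case (b) they also require the unmeasured confounder to be independent of $L$ given $Z$. We need neither strengthening.

\begin{theorem}\label{t:joint}
Under Assumptions~\ref{a:causal} and~\ref{a:joint}, $J=\partial F(\eta^*)$ is invertible. There is a fixed ball around $\eta^*$ in which, with probability tending to one, $F_n$ has exactly one zero $\hat\eta$. With $\V_\jt=[J^{-1}\E\{\psi(\eta^*)\psi(\eta^*)^\top\}J^{-\top}]_{11}$,
\[
\sqrt n\,(\hat\theta_\jt-\theta_0)\rightsquigarrow N(0,\V_\jt)
\qquad\text{and}\qquad \hat\V_\jt\to_p\V_\jt .
\]
Hence $\sqrt{n/\hat\V_\jt}\,(\hat\theta_\jt-\theta_0)\rightsquigarrow N(0,1)$ when $\V_\jt>0$.
\end{theorem}

Two points implicit in the original statement are explicit here. The root is the local one, because the Jacobian condition is local. Studentization presupposes a positive variance: with $\theta_0=0$ and no events, the statistic is $0/0$.

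In the proof (Section~\ref{s:joint}), Lemma~\ref{l:id} gives $F(\eta^*)=0$, and this is the only use of a correct model. Lemma~\ref{l:cov} turns $F_n$ into an ordinary sample mean at each $\eta$. Pointwise convergence is then enough, because $F_n$ has bounded second derivatives.

\subsection{ML-based Estimator}

With $\E_*$ denoting expectation over an independent copy $L_*$ of $L$, put
\[
\epsilon_\pi^2=\max_j\E_*\{(\hat\pi^{(j)}-\pi_0)(L_*)\}^2,\qquad
\epsilon_\Lambda^2=\max_j\E_*\sup_{t\le\tau}\{(\hat\Lambda^{(j)}-\Lambda^\dagger)(t;L_*)\}^2 .
\]
In this subsection $Q$ is evaluated at $(\theta_0,\Lambda_0)$, and $W=Z-\pi_0(L)$.

\begin{assumption}[Regularity for the ML estimator]\label{a:ml}\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item \textbf{Covariate invariant bias}: $\Lambda^\dagger(t;L)=\Lambda_0(t;L)+b(t)$ for a bounded nonrandom $b$.
\item \textbf{Rates}: $\epsilon_\pi+\epsilon_\Lambda+\sqrt n\,\epsilon_\pi\epsilon_\Lambda=o_p(1)$.
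\item \textbf{Relevance}: $J_\ML=\E\{W\int(A\,dQ-wD\,dt)\}\ne0$.
\end{enumerate}
\end{assumption}

\citet{LYXH26} express (i) through a latent additive hazard $\zeta$ that is independent of $L$ among never-switching controls. We read their working model as giving survival probability $\exp\{-\Lambda_0(t;L)-\int_0^t\zeta\}$ in that group, conditionally on $(L,\zeta)$. Averaging over $\zeta$ then gives (i). Condition (iii) is our formal version of their relevance assumption. Condition (ii) differs from theirs, for the reason given in Remark~\ref{r:fold}.

\begin{theorem}\label{t:ml}
Under Assumptions~\ref{a:causal} and~\ref{a:ml}, with probability tending to one $U_n$ has exactly one zero $\hat\theta_\ML$ in some fixed neighborhood of $\theta_0$. With $\V_\ML=\E(W\int dQ)^2/J_\ML^2$,
\[
\sqrt n\,(\hat\theta_\ML-\theta_0)\rightsquigarrow N(0,\V_\ML)
\qquad\text{and}\qquad \hat\V_\ML\to_p\V_\ML .
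\]
Hence $\sqrt{n/\hat\V_\ML}\,(\hat\theta_\ML-\theta_0)\rightsquigarrow N(0,1)$ when $\V_\ML>0$.
\end{theorem}

The proof is in Section~\ref{s:ml}.

\begin{remark}\label{r:fold}
The original rate condition multiplies the two errors only within a fold. This makes no difference when the folds share common rates. In general it is too weak, because pooling couples the folds.

For an example, take $\pi_0=1/2$, two equal folds and $x_n=n^{-1/8}$. Let the fitted pairs be $(\pi_0+x_n,\Lambda^\dagger)$ and $(\pi_0,\Lambda^\dagger+x_nt)$. Both within-fold products vanish. However, the first term on the right of \eqref{eq:five} below is $-\tfrac14x_n^2\{\int s\,dt+o_p(1)\}$, while the other four remain $o_p(n^{-1/2})$. Thus $U_n(\theta_0)$ has exact order $n^{-1/4}$. Since $U_n'$ is bounded in probability near $\theta_0$, no root is $\sqrt n$-consistent.
\end{remark}

\section{Discussion}

The proof of Theorem~\ref{t:joint} separates identification from sampling error. The causal model serves only to locate a zero of the population equation. The sampling theory is that of a covariance, and is the same whichever working model is wrong. The proof of Lemma~\ref{l:cov} uses no smoothness of $w$ in time, so it also applies to other bounded risk-set weights that are at least a positive multiple of $Y(\tau)$. Uniformity in time appears only in Theorem~\ref{t:ml}, where pooling pairs each fitted function with its own training data.

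\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Materials}

Let $\Omega_n=\{\bar Y(\tau)\ge\varepsilon/2\}$, so that $\Pr(\Omega_n)\to1$. We have $e^{-|\theta|\tau}Y(\tau)\le w(t)\le e^{|\theta|\tau}$. For $\theta$ in a bounded set, $s$ is therefore bounded away from zero, and so is $\bar w$ on $\Omega_n$. Pathwise bounds below are asserted on $\Omega_n$; expectations are not restricted to it.

\section{Proof of Lemma~\ref{l:id}}\label{s:id}

Fix $t\in[t_l,t_{l+1})$ and put $R_k=e^{\theta_0A(t\wedge t_{k+1})}\ind(T^{(k)}>t)$ for $-1\le k\le l$. For $k\ge0$, consistency shows that $R_k$ and $R_{k-1}$ vanish on $\{T<t_k\}$. Their exponential weights are $\mathcal F_k$-measurable, and the ratio of the weights cancels the factor in \eqref{eq:scsm}. Hence $\E(R_k\mid\mathcal F_k)=\E(R_{k-1}\mid\mathcal F_k)$.

By consistency again, $R_l$ equals $R(t):=e^{\theta_0A(t)}\ind(T>t)$. Telescoping and IV independence give
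\[
\E\{R(t)\mid Z,L\}=\Pr(T^{(-1)}>t\mid Z,L)=e^{-\Lambda_0(t;L)}.
\]
Pathwise on $[0,\tau)$, with $R(0-)=1$,
\[
w(t)=\ind(C\ge t)R(t-),\qquad w(t)\{dN(t)-\theta_0D(t)\,dt\}=-\ind(C>t)\,dR(t).
\]
On this interval $R$ is a function of $(D,T^{(q-1)})$, so $C\indep(Z,R)\mid L$. Since $\Lambda_0$ is continuous, the two expressions have conditional means $g$ and $g\,d\Lambda_0$ given $(Z,L)$. Subtracting $w\,d\Lambda$ from the second finishes the proof.\qed

\section{Proof of Lemma~\ref{l:cov}}

Put $a_i(t)=w_i(t)\{W_i-m(t)\}$. By \eqref{eq:defs}, $a_i$ is bounded with mean zero, while $M_i$ has mean zero and $\E\|M_i\|^2<\infty$. Also $\hat m-m=\bar a/\bar w$ and $d\hat M_i=dM_i-w_i\,d\bar M/\bar w$. Substituting these, and using $\sum_i\hat M_i=0$, gives the exact identities
\begin{equation}\label{eq:exact}
\phi_i-\hat\phi_i=\int\frac{a_i}{\bar w}\,d\bar M+\int\frac{\bar a}{\bar w}\,d\hat M_i,
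\qquad
\Pn(\phi-\hat\phi)=\int\frac{\bar a}{\bar w}\,d\bar M .
\end{equation}
Define
\[
h_{ij}=\int\frac{a_i}{s}\,dM_j,\qquad r(t)=|\bar a(t)|+|\bar w(t)-s(t)|.
\]
We have $|1/\bar w-1/s|\le cr$ and $|\hat M_i|\le|M_i|+c\,\Pn|M|$. Therefore \eqref{eq:exact} yields
\begin{align}
|\Pn(\hat\phi-\phi)|&\le\Bigl|\frac1{n^2}\sum_{i,j}h_{ij}\Bigr|+\frac cn\sum_j\int r^2\,d|M_j|,\label{eq:b1}\\
|\hat\phi_i-\phi_i|&\le\Bigl|\frac1n\sum_jh_{ij}\Bigr|+c\int r\,d|M_i|+\frac cn\sum_j\int r\,d|M_j|.\label{eq:b2}
\end{align}

\emph{The terms in $h$.} All $h_{ij}$ have second moment at most $c$. For $i\ne j$, $h_{ij}$ has mean zero given $O_i$ and also given $O_j$. Two off-diagonal terms are thus orthogonal unless they involve the same pair of subjects. Bounding the diagonal by the triangle inequality in $L^2$, we get
\[
\E\Bigl|\sum_{i,j}h_{ij}\Bigr|^2\le cn^2,\qquad \E\Bigl|\sum_jh_{ij}\Bigr|^2\le cn .
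\]

\emph{The terms in $r$.} Both $\bar a(t)$ and $\bar w(t)-s(t)$ are averages of bounded, independent, centered variables. Conditioning on $O_j$ fixes only one summand, so $\E\{r(t)^2\mid O_j\}\le c/n$ for every $t$. It also fixes the measure $|M_j|$. By Fubini's theorem and Cauchy--Schwarz,
\[
\E\int r^2\,d|M_j|\le\frac cn,\qquad
\E\Bigl(\int r\,d|M_j|\Bigr)^2\le\E\Bigl(\|M_j\|\int r^2\,d|M_j|\Bigr)\le\frac cn .
\]

Thus the right side of \eqref{eq:b1} has mean $O(1/n)$, and the right side of \eqref{eq:b2} has mean square $O(1/n)$. Markov's inequality completes the proof.\qed

\section{Proof of Theorem~\ref{t:joint}}\label{s:joint}

We use a version of the inverse function argument of \citet{Foutz77}.

\begin{lemma}\label{l:root}
Let $F_n$ be random maps into $\mathbb R^d$, defined on a ball around $\eta^*\in\mathbb R^d$. Suppose that
\begin{enumerate}[label=(\alph*),nosep]
\item $F_n(\eta)\to_pF(\eta)$ for each $\eta$, where $F$ is nonrandom with invertible derivative $J$ at $\eta^*$;
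\item with probability tending to one, $F_n$ is $C^2$ with second derivatives bounded by a constant;
\item $F_n(\eta^*)=O_p(n^{-1/2})$.
\end{enumerate}
Then, with probability tending to one, $F_n$ has exactly one zero $\hat\eta$ in a fixed smaller ball. Moreover, $\hat\eta-\eta^*=-J^{-1}F_n(\eta^*)+o_p(n^{-1/2})$ and $\partial F_n(\hat\eta)\to_pJ$.
\end{lemma}

\begin{proof}
By (b), each partial derivative of $F_n$ at $\eta^*$ is within $cx$ of its difference quotient with step $x$. Apply (a) to the quotient, letting $n\to\infty$ and then $x\downarrow0$. This gives $\partial F_n(\eta^*)\to_pJ$.

By (b) and (c), for a small fixed $\varrho>0$ the following hold with probability tending to one. The map $\eta\mapsto\eta-J^{-1}F_n(\eta)$ has derivative of norm at most $1/2$ on $\{|\eta-\eta^*|\le\varrho\}$, and it moves $\eta^*$ by at most $\varrho/2$. It is then a contraction of that ball into itself. Its unique fixed point satisfies $|\hat\eta-\eta^*|\le2|J^{-1}F_n(\eta^*)|=O_p(n^{-1/2})$. Now (b) gives $\partial F_n(\hat\eta)\to_pJ$ and $0=F_n(\eta^*)+\{J+o_p(1)\}(\hat\eta-\eta^*)$.
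\end{proof}

\emph{Step 1: $F(\eta^*)=0$.} We have $\E\ell=0$ by the definition of $\gamma^*$. Since $\E\{w(W-m)\}=0$, we also have $\E\phi=\E\int(W-m)\,dQ$.

In case (a) of Assumption~\ref{a:joint}(iii), the first coordinate $W_1$ has mean zero given $L$. Lemma~\ref{l:id} then gives $m_1=0$ and $\E\int W_1\,dQ=0$. The other coordinates of $\E\phi$ vanish by the definition of $\alpha^*$. In case (b), Lemma~\ref{l:id} gives $\E(dQ\mid Z,L)=\E(w\mid Z,L)\,dH_0$ at $\alpha^*=\alpha_0$. Hence $\E\phi=\int\E\{w(W-m)\}\,dH_0=0$.

\emph{Step 2: smoothness and invertibility.} Restrict $\eta$ to a ball around $\eta^*$. The quantities $W$, $w$ and $\theta D+\alpha^\top L$ are bounded, along with their first two $\eta$-derivatives. Each $\hat\phi_i$ is obtained from them by sums, products, division by $\bar w$, and integration against $dt$, $dN_i$ or $d\bar N$. On $\Omega_n$, therefore, every $\hat\psi_i$ and its first two derivatives are bounded by one constant. In the same way $\psi$ is bounded and $F$ is smooth.

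The matrix $J$ is block triangular, with diagonal blocks $J_0$ and $-\E\{\expit'(\gamma^{*\top}L)LL^\top\}$. If the second block annihilates $v$, then $v^\top L=0$ almost surely. This forces $(0,v^\top)\phi\equiv0$, hence $(0,v^\top)J_0=0$, hence $v=0$. So $J$ is invertible.

\emph{Step 3: conclusion.} Lemma~\ref{l:cov} gives $F_n(\eta)=\Pn\psi(\eta)+O_p(1/n)$ for each $\eta$. With Steps 1 and 2, this verifies the hypotheses of Lemma~\ref{l:root}. Thus
\[
\hat\eta-\eta^*=-J^{-1}\Pn\psi(\eta^*)+o_p(n^{-1/2}),\qquad \hat J\to_pJ,
\]
and the central limit theorem gives asymptotic normality. By Step 2 and Lemma~\ref{l:cov},
\[
\Pn|\hat\psi(\hat\eta)-\psi(\eta^*)|^2\le c|\hat\eta-\eta^*|^2+2\,\Pn|\hat\phi(\eta^*)-\phi(\eta^*)|^2=O_p(1/n).
\]
Cauchy--Schwarz and the law of large numbers now give $\hat\V_\jt\to_p\V_\jt$. Slutsky's lemma gives the studentized limit.\qed

\section{Proof of Theorem~\ref{t:ml}}\label{s:ml}

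Use \eqref{eq:defs} with $W=Z-\pi_0(L)$ and $\Lambda=\Lambda_0$, and keep $\theta$ in a bounded interval around $\theta_0$. Put $u_i=\hat\pi_i-\pi_0(L_i)$ and $\delta_i=\hat\Lambda_i-\Lambda^\dagger(\cdot\,;L_i)$. Conditioning on the training data, fold by fold, gives $\Pn u^2=O_p(\epsilon_\pi^2)$ and $\Pn\|\delta\|_\infty^2=O_p(\epsilon_\Lambda^2)$.

\emph{Step 1: bounds.} Lemma~\ref{l:id} implies $\E\{Y(t)\mid L\}\le ce^{-\Lambda_0(t;L)}$, so
\[
\E\{\Lambda_0(X\wedge\tau;L)^2\mid L\}=2\,\E\Bigl(\int Y\Lambda_0\,d\Lambda_0\Bigm|L\Bigr)\le c\int_0^\infty xe^{-x}\,dx .
\]
Hence $\E(\|Q\|^2\mid L)\le c$, and Lemma~\ref{l:cov} applies.

Let $\kappa_i=1+\Lambda_0(X_i\wedge\tau;L_i)+\|\delta_i\|_\infty$. Then $\Pn\kappa^2\le c$ with probability tending to one. By monotonicity, $\int Y_i\,d\hat\Lambda_i$ and $\int Y_i\,d\Lambda^\dagger(\cdot\,;L_i)$ are at most $c\kappa_i$. As in Step 2 of Section~\ref{s:joint}, the first two $\theta$-derivatives of $\hat\Psi_i$ are then bounded by $c(\kappa_i+\bar\kappa)$, and $\|\partial_\theta\tilde H\|\le c\bar\kappa$.

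Let $\|f\|_\BV$ be the supremum norm plus the variation of $f$. This norm is submultiplicative, and it is at most $c$ for $w_i$ and for $1/\bar w$. Integration by parts gives
\begin{equation}\label{eq:parts}
\Bigl|\int f\,d\nu\Bigr|\le c\|f\|_\BV\sup_{t\le\tau}|\nu[0,t)| .
\end{equation}
Put $dB=\Pn(w\,d\delta)/\bar w$ and $\rho_i=\int w_i\,d(\delta_i-B)$. The preceding bounds give
\begin{equation}\label{eq:B}
\|B\|\le c\bar\kappa,\qquad
\Bigl|\int f\,dB\Bigr|\le c\|f\|_\BV\,\Pn\|\delta\|_\infty,\qquad
\Pn\rho^2=O_p(\epsilon_\Lambda^2).
\end{equation}

\emph{Step 2: the limiting equation.} We have $d\tilde H=d\hat H-dB-db$. The bias $b$ therefore cancels from $\tilde M_i$, leaving
\begin{equation}\label{eq:prod}
\hat\Psi_i=(W_i-u_i)\Bigl(\int d\hat M_i-\rho_i\Bigr).
\end{equation}
Since $\Pn\|\hat M\|^2=O_p(1)$, Cauchy--Schwarz and Lemma~\ref{l:cov} show that, for each $\theta$,
\[
U_n(\theta)\to_p\E\phi=\E\Bigl(W\int dQ\Bigr)-\int m\,\E(dQ).
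\]
At $\theta_0$, Lemma~\ref{l:id} gives $\E(Ww\mid L)=0$ and $\E(dQ\mid Z,L)=0$. Both factors in the last integral vanish there, so the limit has derivative $J_\ML$. Also, at $\theta_0$, we have $a=Ww$, $\phi=W\int dQ$ and $\E\phi=0$.

\emph{Step 3: linearization.} At $\theta_0$, expanding \eqref{eq:prod} gives
\begin{equation}\label{eq:five}
U_n-\Pn\hat\phi=\Pn(u\rho)-\Pn\Bigl(u\int dQ\Bigr)-\Pn\int a\,d\delta
+\int\frac{\overline{uw}}{\bar w}\,d\bar Q+\int\bar a\,dB .
\end{equation}
The first term is $O_p(\epsilon_\pi\epsilon_\Lambda)$. Within a fold, given its training data, the summands of the second term are independent and centered, with variance at most $c\epsilon_\pi^2$. The same holds for the third term, with variance at most $c\epsilon_\Lambda^2$ by \eqref{eq:parts}. All three terms are therefore $o_p(n^{-1/2})$.

For the last two we use the central limit theorem for monotone processes \citep[Example 2.11.16]{vdVW96}. It states that if $V$ has nondecreasing paths and $\E V(0)^2+\E V(\tau)^2<\infty$, then $\sqrt n(\bar V-\E V)$ converges weakly in $\ell^\infty[0,\tau]$ to a tight limit. The centered processes $Q[0,t)$ and $a(t)$ are differences of two such processes. Hence $\sqrt n\,\bar Q$ and $\sqrt n\,\bar a$ are asymptotically tight. By \eqref{eq:parts}, the fourth term is at most $c\,\Pn|u|\,\sup_t|\bar Q[0,t)|=o_p(n^{-1/2})$ in absolute value.

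For the fifth term, fix $\xi>0$. Tightness gives finitely many nonrandom functions $f_l$ such that, for large $n$, $\sqrt n\,\bar a$ is uniformly within $\xi$ of one of them with probability at least $1-\xi$. Since $\bar a$ has bounded variation, the $f_l$ may be taken to have bounded variation: start with balls of radius $\xi/2$ and recenter each one that contains such a function. On this event, \eqref{eq:B} gives
\[
\sqrt n\,\Bigl|\int\bar a\,dB\Bigr|\le\xi\|B\|+\max_l\Bigl|\int f_l\,dB\Bigr|\le c\,\xi\bar\kappa+o_p(1).
\]
As $\xi$ is arbitrary, this term is also $o_p(n^{-1/2})$.

Lemma~\ref{l:cov} now gives $U_n(\theta_0)=\Pn\phi+o_p(n^{-1/2})$. Lemma~\ref{l:root} and the central limit theorem give the root and its limit law, together with $U_n'(\hat\theta_\ML)\to_pJ_\ML$.

\emph{Step 4: the variance.} At $\theta_0$, \eqref{eq:parts} gives $\max_i|\int d(\hat M_i-Q_i)|\le c\sup_t|\bar Q[0,t)|=o_p(1)$. Both $\Pn\rho^2$ and $\Pn(u\int dQ)^2$ are $o_p(1)$. By \eqref{eq:prod} and the derivative bound in Step 1, it follows that $\Pn\{\hat\Psi(\hat\theta_\ML)-\phi(\theta_0)\}^2=o_p(1)$. The numerator in \eqref{eq:VML} thus tends to $\E\phi^2$.

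Finally, at $\hat\theta_\ML$,
\[
\hat J_\ML-U_n'=\int\Pn\{(W-u)w\}\,d(\partial_\theta\tilde H).
\]
The integrand is bounded by $\|\bar a\|_\infty+c|\hat\theta_\ML-\theta_0|+c\,\Pn|u|=o_p(1)$, with $\bar a$ evaluated at $\theta_0$. The integrator has total variation $O_p(1)$. Hence $\hat J_\ML\to_pJ_\ML$ and $\hat\V_\ML\to_p\V_\ML$.\qed

\begin{thebibliography}{99}

\bibitem[Dukes et~al.(2019)]{DMTV19}
Dukes, O., Martinussen, T., Tchetgen Tchetgen, E.~J. and Vansteelandt, S. (2019). On doubly robust estimation of the hazard difference. \emph{Biometrics} 75, 100--109.

\bibitem[Foutz(1977)]{Foutz77}
Foutz, R.~V. (1977). On the unique consistent solution to the likelihood equations. \emph{J. Amer. Statist. Assoc.} 72, 147--148.

\bibitem[Hait(2026)]{Hait26}
Hait, S. (2026). Orthogonal validation-augmented Cox regression with internally validated failure indicators: cross-fitted estimation, risk-set linearization, and validation design. arXiv:2608.28839.

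\bibitem[Hoeffding(1948)]{Hoeffding48}
Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.

\bibitem[Hou et~al.(2023)]{HBX23}
Hou, J., Bradic, J. and Xu, R. (2023). Treatment effect estimation under additive hazards models with high-dimensional confounding. \emph{J. Amer. Statist. Assoc.} 118, 327--342.

\bibitem[Lin and Wei(1989)]{LW89}
Lin, D.~Y. and Wei, L.~J. (1989). The robust inference for the Cox proportional hazards model. \emph{J. Amer. Statist. Assoc.} 84, 1074--1078.

\bibitem[Lin et~al.(2000)]{LWYY00}
Lin, D.~Y., Wei, L.~J., Yang, I. and Ying, Z. (2000). Semiparametric regression for the mean and rate functions of recurrent events. \emph{J. R. Stat. Soc. B} 62, 711--730.

\bibitem[Lin and Ying(1994)]{LY94}
Lin, D.~Y. and Ying, Z. (1994). Semiparametric analysis of the additive risk model. \emph{Biometrika} 81, 61--71.

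\bibitem[Liu et~al.(2026)]{LYXH26}
Liu, Y., Ying, A., Xia, Z. and Hou, J. (2026). An instrumental variable approach to account for informative treatment switching in real-world evidence. arXiv:2607.00980.

\bibitem[Martinussen et~al.(2017)]{MVTZ17}
Martinussen, T., Vansteelandt, S., Tchetgen Tchetgen, E.~J. and Zucker, D.~M. (2017). Instrumental variables estimation of exposure effects on a time-to-event endpoint using structural cumulative survival models. \emph{Biometrics} 73, 1140--1149.

\bibitem[Rava and Xu(2023)]{RX23}
Rava, D. and Xu, R. (2023). Doubly robust estimation of the hazard difference for competing risks data. \emph{Statistics in Medicine} 42, 799--814. arXiv:2112.09535.

\bibitem[Robins and Tsiatis(1991)]{RT91}
Robins, J.~M. and Tsiatis, A.~A. (1991). Correcting for non-compliance in randomized trials using rank preserving structural failure time models. \emph{Comm. Statist. Theory Methods} 20, 2609--2631.

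\bibitem[Rodenkirchen(2026)]{Rod26}
Rodenkirchen, J. (2026). First-order asymptotics of Greenwood's variance estimator. arXiv:2611.41204.

\bibitem[van~der Vaart and Wellner(1996)]{vdVW96}
van~der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer, New York.

\bibitem[Ying(2023)]{Ying23}
Ying, A. (2023). Asymptotic theory for doubly robust estimators with continuous-time nuisance parameters. arXiv:2302.06739.

\bibitem[Ying and Tchetgen Tchetgen(2023)]{YT23}
Ying, A. and Tchetgen Tchetgen, E.~J. (2023). Structural cumulative survival models for estimation of treatment effects accounting for treatment switching in randomized experiments. \emph{Biometrics} 79, 1597--1609. Preprint version: arXiv:2103.12206.

\end{thebibliography}

\end{document}
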